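# Fundamental limits of counting the hidden units of a shallow neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide two-layer teacher network with Gaussian weights is information-theoretically equivalent to a noisy linear model in which the width does not appear. We ask how many samples it takes for the width to become visible. For odd activations, Gaussian inputs of dimension $d$, Gaussian label noise and widths $d^{1/2+\delta}\le p\le d^{3-\delta}$, the answer is of order
$$\min\{p^2,\ pd/\log p,\ \sqrt{pd^3}\}.$$
With fewer samples, the entire dataset is close in total variation to one drawn from a Gaussian process with a random amplitude. In a window of widths containing $p\asymp d$, the transition is sharp and we compute its constant. It occurs exactly when the first hidden unit can be weakly recovered. The proof replaces the units by Gaussian fields one at a time, in increasing order of their readout weights, and controls each step through the free entropy of a spherical spin glass.

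## 1 Introduction

Gaussian equivalence principles replace the non-linear part of a large random network by noise. Camilli, Tieplova and Barbier [1] proved such a principle for a two-layer network whose weights are all unknown: its mutual information and Bayes-optimal generalization error match those of a generalized linear model. The result was extended in [2] to deep networks and to $n=o(\min(p,d)^{3/2})$ samples.

The equivalent model depends on the activation, but not on the number $p$ of hidden units. This leaves open whether the width is absent from the data, or only from the two quantities being compared. We therefore ask:

> *How many input-output pairs are needed to tell a teacher with $p$ hidden units from one with $2p$?*

Equality of free entropies per sample cannot settle this, because it allows the two laws of the data to be mutually singular. One needs a central limit theorem in total variation for the vector of all $n$ responses. This vector is a sum of only $p$ terms, and $n$ will be much larger than $p$.

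We prove such a theorem, together with matching estimators of the width. For $p\asymp d$, the network cannot be told from a Gaussian process until $n$ reaches an explicit multiple of $pd/\log p$, which is within a logarithm of its number of parameters. The Gaussian description then fails because of the unit with the largest readout weight.

**Notations.** The letters $u,u'$ denote independent uniform points of the unit sphere of $\mathbb R^d$, and $du$ is their law. The letters $z,z'$ denote standard Gaussian variables. Scalar functions act on vectors entrywise. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\preceq$ the positive semidefinite order. Limits are taken as $d\to\infty$, $A\ll B$ means $A/B\to0$, and "w.h.p." means with probability tending to one. The constants $c,C>0$ do not depend on $d,p,n$.

## 2 Setting and main results

### 2.1 The teacher network

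Let $X\in\mathbb R^{n\times d}$, $W\in\mathbb R^{p\times d}$, $a\in\mathbb R^p$ and $Z\in\mathbb R^n$ have independent standard Gaussian entries. The responses are
$$Y_\mu=\frac{a^\top}{\sqrt p}\,\varphi\Big(\frac{WX_\mu}{\sqrt d}\Big)+\sqrt\Delta\,Z_\mu,\qquad \mu\le n, \tag{1}$$
with $\Delta>0$ fixed. We write $P_p$ for the law of the dataset $(X,Y)$. With $h_3(z)=(z^3-3z)/\sqrt6$, our hypotheses are the following.

**A1)** The activation $\varphi\in C^2$ is odd, $\varphi'$ and $\varphi''$ are bounded, and both $\rho:=\mathbb E\varphi'(z)$ and $\rho_3:=\mathbb E\varphi(z)h_3(z)$ are non-zero.

**A2)** $d^{1/2+\delta}\le p\le d^{3-\delta}$ for some fixed $\delta\in(0,1/4)$.

For example, $\tanh$ satisfies A1. Changing the sign of $\varphi$ if necessary, we take $\rho>0$.

Set $\lambda_i=|a_i|/\sqrt p$, $r_i=\|W_i\|/\sqrt d$ and $u_i=\operatorname{sign}(a_i)W_i/\|W_i\|$. These variables are independent, and
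$$Y=\sum_{i\le p}\lambda_i\varphi(r_iXu_i)+\sqrt\Delta\,Z.$$
The non-linear part of a unit and its correlation function are
$$\psi_r(z):=\varphi(rz)-\rho(r)z,\qquad g_r(q):=\mathbb E\,\psi_r(z)\psi_r(z'),$$
where $\rho(r):=\mathbb E\,z\varphi(rz)$ and $\mathbb Ezz'=q$. By the Hermite expansion, $g_r$ is an odd power series with non-negative coefficients and no linear term. We write $\psi=\psi_1$, $g=g_1$ and $\epsilon=g(1)=\mathbb E\varphi(z)^2-\rho^2$.

### 2.2 A statistically equivalent Gaussian process

Let $K:=\mathbb E_w\,\varphi(Xw/\sqrt d)\varphi(Xw/\sqrt d)^\top$, with $w\sim\mathcal N(0,I_d)$, be the infinite-width kernel. Conditionally on $(a,X)$, draw
$$Y^\circ\sim\mathcal N(0,\ \gamma K+\Delta I),\qquad \gamma:=\|a\|^2/p .$$
The width enters the law of $(X,Y^\circ)$ only through the single number $\gamma\sim\chi^2_p/p$.

The thresholds below are expressed through
$$b_c:=\inf_{0<q<1}\frac{-q-\log(1-q)}{g(q)}\in(0,\infty),\qquad n_*:=b_c\,(\Delta+\epsilon)\,\frac{pd}{2\log p},$$
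$$n_c:=\min\{p^2,\ n_*,\ \sqrt{pd^3}\}.$$

### 2.3 Results

We assume A1 and A2 throughout, and fix $\eta\in(0,1)$.

**Theorem 1 (Equivalence of the datasets).** *If*
$$n\ll p^2,\qquad n\ll\sqrt{pd^3},\qquad n\le(1-\eta)n_*, \tag{2}$$
*then the total variation distance between $(a,X,Y)$ and $(a,X,Y^\circ)$ tends to zero.*

Thus even a student who is given the readout weights cannot detect that the teacher is a finite network. The last condition in (2) implies the other two in the window
$$d/\log d\ll p\ll d\log^2d. \tag{3}$$

**Theorem 2 (Counting the hidden units).** *Fix $\kappa>1$ and let $p'=\lceil\kappa p\rceil$.*

*(i) Under (2),*
$$\limsup \mathrm{TV}(P_p,P_{p'})\le \mathrm{TV}\big(\mathcal N(0,1),\mathcal N(0,\kappa)\big)<1.$$
*If also $n\gg p$, the distance converges to this bound.*

*(ii) If $n\gg n_c$, then $\mathrm{TV}(P_p,P_{p'})\to1$.*

*(iii) Under (3), the conclusion of (ii) holds as soon as $n\ge(1+\eta)n_*$.*

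For $p\ll n\ll n_c$, the dataset is therefore worth exactly one draw of $\chi^2_p/p$ for this test. What ends the plateau depends on the width.

| Width | Threshold | What reveals $p$ |
|---|---|---|
| $p\lesssim d/\log d$ | $p^2$ | the cubic term along the best linear predictor |
| window (3) | $n_*$ | the unit with the largest readout weight |
| $p\gtrsim d\log^2d$ | $\sqrt{pd^3}$ | the fourth cumulant of the teacher's cubic part |

In the first and third regimes we give polynomial-time estimators with $\hat p/p\to1$ in probability.

**Theorem 3 (Emergence of the first unit).** *Assume (3). If $n\le(1-\eta)n_*$, then every unit vector $\hat u$ computed from the data satisfies $\max_i|\hat u\cdot u_i|\to0$ in probability. If $n\ge(1+\eta)n_*$, then some randomized estimator achieves $\max_i|\hat u\cdot u_i|\ge c$ w.h.p.*

By data processing, the impossibility statements also hold when the responses (1) pass through any further channel. This covers the readouts $f(x;A)=f_0(x+\sqrt\Delta A)$, with $A$ Gaussian, in the model of [1]. Our estimators are for the regression model (1). We do not treat $\Delta=0$, activations with an even part, or widths outside A2.

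### 2.4 Related works

**Reduction to linear models.** The reduction was conjectured in [3] and proved in [1, 2]. Those works compare scalar functionals of two different datasets. Theorem 1 compares the datasets themselves, against the full kernel rather than its linearization. For $p\asymp d$ it reaches $n\asymp d^2/\log d$, whereas [2] requires $n\ll d^{3/2}$.

**Gaussian process limits.** Neal's limit theorem [4] has quantitative versions in function space [5], and in total variation for a fixed set of inputs [6, 7]. Lindeberg's exchange method is applied to networks in [8], and the $1/p$ correction due to the fourth cumulant appears in [9]. We know of no earlier total variation bound with $n\gg p$. The random amplitude $\gamma$ is akin to the scalar kernel renormalization of [10].

**Specialization.** Transitions at $n\asymp pd$ are predicted by the replica method in [11]. Single-index models at high noise are analysed in [12], with $d\to\infty$ taken first. Closest to Theorem 3 is the heuristic leave-one-out analysis of Nguyen and Barbier [13]. Their critical signal-to-noise ratio is our $b_c$, and their learnability criterion, evaluated at the largest Gaussian readout, gives $n_*$. We prove this value and show that no departure from the Gaussian process is detectable earlier.

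**Testing and spiked tensors.** Tests for the number of hidden units in a classical parametric regime are given in [14]. Our quartic statistic is in the spirit of the signed triangles used to estimate a latent dimension in [15]. Section 4 borrows the conditioned second moment method, used for spiked tensors in [16], and the bound on the free entropy at fixed overlap from [17]. The spin glass threshold is linked to tensor detection in [18].

## 3 Proof of Theorem 1

Deleting samples cannot increase total variation. We may therefore assume, in Sections 3–5 and Appendix B, that
$$d^{1+\delta}\le n\le d^{3-\delta/2}.$$
Put $\omega:=1+n/d^2$ and $\mathcal I:=[1-d^{-1/2}\log d,\ 1+d^{-1/2}\log d]$. Each $r_i$ and each $\|X_\mu\|/\sqrt d$ lies in $\mathcal I$, except with probability $e^{-c\log^2d}$.

### 3.1 The interpolating model

Order the units so that $\lambda_1\le\dots\le\lambda_p$, and let $\gamma_i:=\sum_{j\le i}\lambda_j^2$. We prove a slightly more general statement.

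**Proposition 4.** *Suppose $n\ll\min(p^2,\sqrt{pd^3})$ and $n\le2n_*$. Let $m=m(a)$ satisfy, w.h.p.,*
$$\gamma_m\ge1/2,\qquad n\lambda_m^2\le(1-\eta)b_c(\Delta+\epsilon)d.$$
*Then, jointly with $(a,X)$, the vector $\sum_{i\le m}\lambda_i\varphi(r_iXu_i)+\sqrt\Delta Z$ is at total variation distance $o(1)$ from $\mathcal N(0,\gamma_mK+\Delta I)$.*

Since $\max_i a_i^2/(2\log p)\to1$ in probability, Theorem 1 is the case $m=p$, with $\eta/2$ in place of $\eta$.

For a function $\chi$, write $K[\chi]:=\mathbb E_u\chi(Xu)\chi(Xu)^\top$, and let $K_r:=K[\varphi(r\,\cdot)]$. Given $X$ and the norms, draw independent $\Gamma_j\sim\mathcal N(0,K_{r_j})$. We interpolate through
$$Y^{(i)}:=\sqrt\Delta Z+\sum_{j\le i}\lambda_j\Gamma_j+\sum_{i<j\le m}\lambda_j\varphi(r_jXu_j),\qquad 0\le i\le m .$$
The units already replaced act as additional Gaussian noise for the next one. The largest units come last and face the full noise $\Delta+\epsilon$, which is why the constant is sharp.

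Each step reduces to the following *single-unit experiment*. One observes $X$ together with
$$V=\sqrt{\theta d}\,u+G\in\mathbb R^d,\qquad S=\nu\,\psi_r(Xu)+Z\in\mathbb R^n, \tag{4}$$
where $G,Z$ are standard Gaussian. Call this law $\mathbb P$, and its conditional law given $u$, $\mathbb P_u$. Under $\mathbb P^\circ$, the pair $(V,S)$ is instead, given $X$, a centred Gaussian vector with the same covariance.

To see the reduction, let $N\sim\mathcal N(0,\Sigma)$ with
$$\Sigma\succeq\sigma^2I+\tau^2XX^\top/d,\qquad\text{and set}\quad \nu=\lambda/\sigma,\quad\theta=\lambda^2\rho(r)^2/\tau^2. \tag{5}$$
Then $\lambda\varphi(rXu)+N$ can be generated by adding independent Gaussian noise to $\sigma S+\tau XV/\sqrt d$. Under $\mathbb P^\circ$, the same operation produces $\mathcal N(0,\lambda^2K_r+\Sigma)$.

### 3.2 Lemmata

The first two lemmas are proved in Appendix B. Define $\beta_r$ by $\mathbb E_u[(u\cdot x)\psi_r(u\cdot x)]=\beta_r(x)\|x\|^2/d$, and let $B_r=\operatorname{diag}(\beta_r(X_\mu))_{\mu\le n}$.

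**Lemma 5 (Kernels).** *If $r$ and $\|x\|/\sqrt d$ belong to $\mathcal I$, then $|\beta_r(x)|\le C(|\,\|x\|/\sqrt d-1|+d^{-1/2})$. W.h.p., all singular values of $X$ are of order $\sqrt n$ and, uniformly in $r,r'\in\mathcal I$,*
$$K_r\succeq(\epsilon-o(1))I,\qquad K_r\succeq\frac c\omega\frac{XX^\top}d,\qquad K_r\preceq3K_{r'}, \tag{6}$$
$$\big\|K[\psi_r]-\epsilon I-B_rXX^\top B_r/d\big\|=o(1),\qquad\|B_rX\|^2/d\le C\omega. \tag{7}$$

**Lemma 6 (Uniform law of large numbers).** *Let $\chi,\tilde\chi$ be odd and $C$-Lipschitz, and let $w:\mathbb R^d\to[-1,1]$. With probability at least $1-e^{-d}$, the average*
$$\frac1n\sum_{\mu\le n} w(X_\mu)\chi(u\cdot X_\mu)\tilde\chi(u'\cdot X_\mu)$$
*is within $C\sqrt{d\log d/n}$ of its mean for all unit vectors $u,u'$.*

The next two lemmas concern (4) and are proved in Section 4. Let $s:=\nu^2g_r(1)$. Under the reference law $\mathbb Q$, the matrix $X$ and the vectors $V\sim\mathcal N(0,(1+\theta)I)$ and $S\sim\mathcal N(0,(1+s)I)$ are independent. Put $\ell_u:=d\mathbb P_u/d\mathbb Q$. Both lemmas hold for large $d$, uniformly over
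$$r\in\mathcal I,\qquad b:=n\nu^2/d\le(1-\eta)b_c .$$

**Lemma 7 (No large overlaps).** *Suppose $\theta=o(1)$. For every $\alpha>0$ there is $c>0$ such that the event*
$$E_u:=\Big\{\int_{|u\cdot u'|>\alpha}\ell_{u'}\,du'>e^{-cd}\Big\}$$
*satisfies $\mathbb P_u(E_u)\le e^{-cd}$.*

**Lemma 8 (Replacement of one unit).** *If $(\theta+\nu^2)\sqrt d\le1$, then*
$$\mathrm{TV}(\mathbb P,\mathbb P^\circ)\le C\Big(\theta^2\sqrt d+\sqrt n\,\nu(\theta+\nu^2)^{3/2}+\frac{n^2\nu^4}{d^3}+\nu^3\sqrt{\frac nd}+\nu^2\sqrt{\frac n{d^3}}\Big)+e^{-cd}.$$

### 3.3 Proof of Proposition 4

**Typical readouts.** Let $\hat a_i:=\min(|a_i|,1)$. W.h.p., $\max_i a_i^2\le3\log p$, $\gamma_p=1+o(1)$, and
$$\frac1p\sum_i\big(|a_i|^{-1/2}+a_i^6\big)\le C,\qquad \gamma_{i-1}\ge c\,\hat a_i^3\ \text{ whenever }|a_i|\ge p^{-1/2}. \tag{8}$$
For the last bound, take $p^{-1/2}/2\le2^{-k}\le1$. The number of $|a_j|$ in $[2^{-k-1},2^{-k})$ is binomial with mean at least $cp2^{-k}\ge c'\sqrt p$, so Chernoff's inequality applies to all these $k$ simultaneously. We fix such an $a$, and norms $r_i\in\mathcal I$.

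**Parameters of step $i$.** The available noise has covariance $\Sigma_i=\Delta I+\sum_{j<i}\lambda_j^2K_{r_j}$. On the event of Lemma 5, split it as $(1-\eta/8)\Sigma_i+(\eta/8)\Sigma_i$ and use (6) together with $I\succeq cXX^\top/n$. This gives (5) with
$$\sigma_i^2=(1-\eta/4)(\Delta+\epsilon\gamma_{i-1}),\qquad\tau_i^2=c\,(d/n+\gamma_{i-1}/\omega). \tag{9}$$
These numbers do not depend on $X$. By (8),
$$\nu_i\le C\lambda_i,\qquad\theta_i\le C\lambda_i^2\min\{n/d,\ \omega/\hat a_i^3\}. \tag{10}$$
When $|a_i|<p^{-1/2}$, the second bound on $\theta_i$ follows from the first, because $n/d\le p$.

We check the hypotheses of Lemma 8. By (8), $\gamma_{i-1}\ge1-o(1)-C/a_i^2$. Hence $b_i=n\nu_i^2/d\le(1-\eta/2)b_c$ if $|a_i|$ exceeds a large constant. Otherwise $b_i=O(1/\log p)$. Next, set
$$e_n:=\frac{\sqrt n\,\omega^{3/2}}p\le C\Big(\frac{\sqrt n}p+\frac{n^2}{pd^3}\Big)\to0 .$$
Combining the two bounds on $\theta_i$ with exponents $1/3$ and $2/3$ gives $\theta_i\sqrt d\le Ce_n(d/n)^{1/6}\log p\to0$. Also $\nu_i^2\sqrt d\to0$ by A2.

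**Summing the errors.** By (10), $\theta_i^2\sqrt d\le C\sqrt n\,\lambda_i\theta_i^{3/2}$. Moreover,
$$\sum_i\sqrt n\,\lambda_i(\theta_i+\nu_i^2)^{3/2}\le\frac{C\sqrt n\,\omega^{3/2}}{p^2}\sum_i\frac{a_i^4}{\hat a_i^{9/2}}\le Ce_n .$$
We apply the triangle inequality conditionally on $X$, so the exceptional event of Lemma 5 is paid for only once. Data processing and Lemma 8 then give
$$\mathrm{TV}\big((X,Y^{(0)}),(X,Y^{(m)})\big)\le C\Big(e_n+\sqrt{\frac n{pd}}+\sqrt{\frac n{d^3}}\Big)+o(1)=o(1).$$

**Removing the norms.** The vector $Y^{(m)}$ is Gaussian with covariance $\Delta I+\sum_{i\le m}\lambda_i^2K_{r_i}$. Take the $r_i$ independent and conditioned to lie in $\mathcal I$. Put $\bar K=\mathbb E_{r_1}K_{r_1}$ and $\Sigma=\Delta I+\gamma_m\bar K$.

Write $K_r=F_rF_r^*$, where $F_r:L^2(du)\to\mathbb R^n$ has kernel $\varphi(ru\cdot X_\mu)$. By (6), $\|\Sigma^{-1/2}F_r\|\le C$. Since $\varphi$ is Lipschitz, $F_r-F_1$ has Hilbert–Schmidt norm at most $C\sqrt n|r-1|$. Therefore $\|\Sigma^{-1/2}(K_r-K_1)\Sigma^{-1/2}\|_F\le C\sqrt n|r-1|$, and by independence
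$$\mathbb E_{(r_i)}\Big\|\Sigma^{-1/2}\sum_{i\le m}\lambda_i^2(K_{r_i}-\bar K)\,\Sigma^{-1/2}\Big\|_F^2\le\frac{Cn}d\sum_i\lambda_i^4\le\frac{Cn}{pd}\to0 .$$
Up to a constant, this Frobenius norm bounds the total variation distance between the two centred Gaussians. Finally, $\|K-\bar K\|_F$ is smaller than any power of $1/d$. ∎

## 4 Analysis of a single unit

### 4.1 Proof of Lemma 7

Under $\mathbb P_u$, with probability $1-Ce^{-d}$, we have $\|V\|\le C\sqrt d$ and $\|S\|\ge\sqrt n-C\sqrt d$. The factor of $\ell_{u'}$ involving $V$ is then at most $e^{o(d)}$. So is the density of $\mathcal N(0,I)$ relative to $\mathcal N(0,(1+s)I)$ at $S$, whose logarithm is at most $C(ns^2+s\sqrt{nd})$. Lemma 6 thus gives, uniformly in $u'$,
$$\log\ell_{u'}\le H(u')+bd\big(g(u\cdot u')-\epsilon/2\big)+o(d),\qquad H(u'):=\nu\,\psi_r(Xu')\cdot Z .$$
Given such an $X$, the field $H$ is Gaussian with covariance $bd\,g(u'\cdot u'')+o(d)$.

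Let $\mathcal Z_q$ be the average of $e^H$ over the latitude $\{u':u\cdot u'=q\}$. On it we compare $H$, using (G1) of Appendix A, with the spherical model of mixture
$$\xi_q(w)=b\,[g(q^2+(1-q^2)w)-g(q^2)].$$
The subtracted constant corresponds to a centred Gaussian shift, which does not affect $\mathbb E\log\mathcal Z_q$. The bound (19) at $w=|q|/(1+|q|)$ yields
$$\mathbb E_Z\log\mathcal Z_q\le\frac d2\Big[b\big(\epsilon-g(|q|)\big)+|q|-\log(1+|q|)\Big]+o(d).$$
The error is uniform in $(b,q)$ by (G1), since these mixtures form a compact family in the supremum norm.

Outside an event of exponentially small probability, $\log\mathcal Z_q$ is $Cn$-Lipschitz in $\arccos q$. Apply (G2) on a grid of $n$ angles. With probability $1-e^{-cd}$, every $\log\mathcal Z_q$ then obeys the same bound up to an additional $\eta\alpha^2d/8$.

The density of $u\cdot u'$ is at most $C\sqrt d\,(1-q^2)^{(d-3)/2}$. Apart from that allowance, latitude $q$ therefore contributes at an exponential rate of at most
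$$\tfrac12\big[b\,g(|q|)+|q|+\log(1-|q|)\big]\le-\eta q^2/4,$$
where we used $g(q)\le g(|q|)$ and $b\le(1-\eta)b_c$. Integrating over $|q|>\alpha$ proves the lemma. ∎

### 4.2 Proof of Lemma 8

In this proof $\psi,g$ stand for $\psi_r,g_r$. Let $\tilde g(q):=\operatorname{Cov}(\psi(z)^2,\psi(z')^2)$, which is even and $O(q^2)$. Set
$$q=u\cdot u',\qquad\zeta=\sqrt d\,q,\qquad x=(\theta+\nu^2)\sqrt d\le1,\qquad y=n\nu^2d^{-3/2}=b/\sqrt d .$$
The density of $\zeta$ is at most $Ce^{-\zeta^2/4}$. We show that $L=d\mathbb P/d\mathbb Q$ and $L^\circ=d\mathbb P^\circ/d\mathbb Q$ are both close to the same quadratic polynomial.

**Step 1: the Gaussian side.** The vector $\Xi=(V/\sqrt{1+\theta},\,S/\sqrt{1+s})$ is standard Gaussian under $\mathbb Q$. Under both $\mathbb P$ and $\mathbb P^\circ$, given $X$, it is centred with the same covariance, say $I+M$. Hence $L$ and $L^\circ$ have the same projection on polynomials of degree at most two in $\Xi$:
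$$L_2=1+\tfrac12(\Xi^\top M\Xi-\operatorname{tr}M),\qquad\mathbb E_{\mathbb Q}L_2^2=1+\tfrac12\mathbb E\|M\|_F^2 .$$
The $(V,V)$ block of $M$ vanishes. Writing each remaining squared entry as an average over $u,u'$ gives
$$\frac12\mathbb E\|M\|_F^2=\frac{nd\,\theta\nu^2\,\mathbb E[qg(q)]}{(1+\theta)(1+s)}+\frac{n(n-1)\nu^4\,\mathbb Eg(q)^2+n\nu^4\,\mathbb E\tilde g(q)}{2(1+s)^2}\le C(xy+y^2). \tag{11}$$

If $\|M\|_F\le1/2$, then
$$\mathbb E_{\mathbb Q}[(L^\circ)^2\mid X]=\det(I-M^2)^{-1/2}=1+\tfrac12\|M\|_F^2+O(\|M\|_F^4).$$
By orthogonality, $\mathbb E_{\mathbb Q}[|L^\circ-L_2|\mid X]\le C\|M\|_F^2$. This last bound is trivial when $\|M\|_F>1/2$. Thus
$$\mathbb E_{\mathbb Q}|L^\circ-L_2|\le C(xy+y^2). \tag{12}$$

**Step 2: truncation.** For a small constant $\alpha$, let $\tilde L=\int\ell_u\mathbf 1_{E_u^c}\,du$. By Lemma 7,
$$\mathbb E_{\mathbb Q}|L-\tilde L|\le e^{-cd},\qquad\mathbb E_{\mathbb Q}\tilde L^2\le J+e^{-cd},\qquad J:=\iint_{|q|\le\alpha}\mathbb E_{\mathbb Q}[\ell_u\ell_{u'}]\,du\,du' .$$
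By Cauchy–Schwarz, $|\mathbb E_{\mathbb Q}(L-\tilde L)L_2|\le e^{-cd/2}(\mathbb E_{\mathbb P}L_2^2)^{1/2}$, and the last factor is polynomial in $d$. Since $\mathbb E_{\mathbb Q}LL_2=\mathbb E_{\mathbb Q}L_2^2$, we obtain
$$\mathbb E_{\mathbb Q}(\tilde L-L_2)^2\le J-1-\tfrac12\mathbb E\|M\|_F^2+e^{-cd}. \tag{13}$$

**Step 3: the two-replica kernel.** Relative to $\mathcal N(0,1+s)$, the densities of $\mathcal N(v,1)$ and $\mathcal N(v',1)$ have inner product
$$k_s(v,v')=\frac{1+s}{\sqrt{1+2s}}\exp\Big(\frac{(1+s)vv'-s(v^2+v'^2)/2}{1+2s}\Big).$$
Consequently
$$\mathbb E_{\mathbb Q}\ell_u\ell_{u'}=c_Ve^{tq}(1+R(q))^n,\qquad 1+R(q):=\mathbb E\,k_s(\nu\psi(z),\nu\psi(z')).$$
Here $t=d\theta(1+\theta)/(1+2\theta)$ and $c_V=(1+\vartheta)^{d/2}e^{-d\vartheta}$, with $\vartheta=\theta^2/(1+2\theta)$. Since $\mathbb Ee^{tq}\le e^{t^2/2d}$ and $t^2=d^2\vartheta(1+\vartheta)$,
$$c_V\,\mathbb Ee^{tq}\le e^{d\vartheta^2/2}\le1+Cd\theta^4. \tag{14}$$

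Taylor expansion in $\nu^2$ gives
$$k_s(\nu\psi(z),\nu\psi(z'))=1+\nu^2(1-s)\psi(z)\psi(z')+\tfrac12(\nu^2\psi(z)^2-s)(\nu^2\psi(z')^2-s)+\nu^6\mathcal R(z,z').$$
For small $\nu$, the remainder $\mathcal R$ and its derivatives of order at most two in each variable are bounded by $Ce^{(z^2+z'^2)/10}$. Gaussian integration by parts gives $\partial_q\mathbb E\mathcal R=\mathbb E\,\partial_z\partial_{z'}\mathcal R$, so $\mathbb E\mathcal R$ has two bounded derivatives in $q$.

At $q=0$, the arguments of $k_s$ are independent and symmetric with variance $s$. Expanding its two factors separately,
$$1+R(0)=(1+s^2/2-s^3)(1-s^2/2+s^3)+O(\nu^8)=1+O(\nu^8).$$
Hence, for a bounded number $c_1$ independent of $q$,
$$R(q)=\frac{\nu^2g(q)}{1+s}+\frac{\nu^4}2\tilde g(q)+c_1\nu^6q+O(\nu^6q^2+\nu^8). \tag{15}$$

**Step 4: integration over the overlap.** Split $nR=A+B$ into its odd and even parts. We have $n\nu^6|q|\le x^2y|\zeta|$ and $n\nu^8\le x^3y$. So (15) gives
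$$A=\frac{n\nu^2g(q)}{1+s}+O\big(x^2y(1+|\zeta|)\big),\qquad|A|\le Cy(1+|\zeta|^3),\qquad|B|\le Cxy(1+\zeta^2).$$
Let $\tilde{\mathbb E}$ be the expectation with weight $e^{tq}/\mathbb Ee^{tq}$. As $|tq|\le x|\zeta|$, this weight has odd part $tq+O(x^3e^{2|\zeta|})$ and even part $1+O(x^2e^{2|\zeta|})$. By parity,
$$\begin{aligned}
\tilde{\mathbb E}[nR]&=\frac{t\,n\nu^2\,\mathbb E[qg(q)]}{1+s}+\frac{n\nu^4}2\mathbb E\tilde g(q)+O(x^3y+n\nu^6/d),\\
\tilde{\mathbb E}[(nR)^2]&=\frac{n^2\nu^4\,\mathbb Eg(q)^2}{(1+s)^2}+O(x^2y^2),\\
\tilde{\mathbb E}[(nR)^3]&=O(xy^3).
\end{aligned}$$

Because $n\nu^2\le b_cd$ and $|g(q)|\le C|q|^3$, we can choose $\alpha$ so that $n|R|\le\zeta^2/8+C$ for $|q|\le\alpha$. Then
$$\tilde{\mathbb E}\big[(nR)^4e^{n|R|};\,|q|\le\alpha\big]\le Cy^4.$$
Now bound $J$ using
$$(1+R)^n\le\sum_{k=0}^3\frac{(nR)^k}{k!}+(nR)^4e^{n|R|}.$$
Dropping the restriction $|q|\le\alpha$ in the polynomial terms costs $e^{-cd}$.

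The main terms agree with (11) up to three discrepancies:

- Replacing $t$ by $d\theta/(1+\theta)=t/(1+\vartheta)$ costs $O(x^3y)$.
- Replacing $n^2$ by $n(n-1)$ costs $O(n\nu^4/d^3)$.
- Inserting $(1+s)^{-2}$ in front of $\tilde g$ costs $O(n\nu^6/d)$.

Using (14) and $x^2y^2+xy^3\le2(x^3y+y^4)$, the bound (13) becomes
$$\mathbb E_{\mathbb Q}(\tilde L-L_2)^2\le C\big(d\theta^4+x^3y+y^4+n\nu^6/d+n\nu^4/d^3\big)+e^{-cd}.$$
Take the square root, and add (12) and $\mathbb E_{\mathbb Q}|L-\tilde L|$. Since $x^3y=n\nu^2(\theta+\nu^2)^3$ and $xy\le\sqrt{x^3y}+y^2$, the lemma follows. ∎

## 5 Proof of Theorem 3

### 5.1 Below the threshold

We may take $n=\lfloor(1-\eta)n_*\rfloor$. First consider any estimator $\hat u$ in the experiment (4), under the hypotheses of Lemma 7. Let $\pi$ be the measure
$$\pi(du)=\ell_u\,\mathbf 1_{E_u^c}\,\mathbf 1\{\hat u\cdot u\ge\sqrt{2\alpha}\}\,du,$$
and let $|\pi|$ be its mass. Then
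$$2\alpha|\pi|^2\le\Big\|\int u\,d\pi\Big\|^2=\iint u\cdot u'\,d\pi\,d\pi\le\alpha|\pi|^2+e^{-cd}|\pi| .$$
So $|\pi|\le e^{-cd}/\alpha$. Averaging under $\mathbb Q$, and repeating the argument for $-\hat u$, we get
$$\mathbb P\big(|\hat u\cdot u|\ge\sqrt{2\alpha}\big)\le Ce^{-cd}. \tag{16}$$

Return to the network, on the events of Section 3.3 and Lemma 5. Let $m$ be the number of units with $|a_i|\le C_0$, for a large constant $C_0$.

For $i\le m$, reveal every weight except $u_i$. What remains is unit $i$ observed with noise covariance $\Delta I$. This satisfies (5) with $\sigma^2=\Delta/2$ and $\tau^2=cd/n$. Both $b$ and $\theta$ are $O(1/\log p)$, so (16) applies.

For the units $i>m$, first replace the $m$ smallest units and the label noise by $\mathcal N(0,\gamma_mK+\Delta I)$. By Proposition 4 this costs $o(1)$, once for all these $i$. Then reveal every remaining weight except $u_i$. As in (9), for $C_0$ large we obtain $b\le(1-\eta/2)b_c$ and $\theta\le C\omega\lambda_i^2=o(1)$. So (16) applies again.

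A union bound over the units concludes, since $\alpha$ is arbitrary.

### 5.2 Above the threshold

By discarding samples we may take $n=\lfloor(1+\eta)n_*\rfloor$ with $\eta\le1/4$. Set $b=(1+\eta)b_c$, $\nu^2=bd/n$ and $\sigma^2=\Delta+\epsilon$. Then $\lambda_p/(\nu\sigma)\to1$ in probability.

Let $\Pi$ project onto the orthogonal complement of the columns of $X$. Define
$$f(u):=\Pi\,\psi(Xu),\qquad\Phi(Y):=\log\int\exp\big(\nu f(u)\cdot Y/\sigma\big)\,du .$$

**Two estimates.** W.h.p., uniformly in $u,u'$ and $r\in\mathcal I$,
$$f(u)\cdot\varphi(rXu')=n\big[g(u\cdot u')+O(d^{-1/3})\big],\qquad f(u)^\top Kf(u')=n\big[\epsilon\,g(u\cdot u')+o(1)\big]. \tag{17}$$
To prove this we use Lemma 6, made uniform in $r$ by a union bound over a polynomial grid. With $\tilde\chi$ the identity, it gives $\|(I-\Pi)\psi_r(Xu)\|^2\le Cd\log d$. The first estimate follows from another application of Lemma 6, because $\Pi X=0$ and $n\ge d^2/\log^3d$.

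For the second, the values $r\notin\mathcal I$ contribute negligibly to $K$, and $\Pi K_r\Pi=\Pi K[\psi_r]\Pi$. By (7) and the bound on $(I-\Pi)\psi(Xu)$, it suffices to show that $\|X^\top B_r\psi(Xu)\|^2=o(nd)$.

Set $\beta_r(x)=0$ when $\|x\|/\sqrt d\notin\mathcal I$, so that $|\beta_r|\le Cd^{-1/2}\log d$. By rotation invariance,
$$\mathbb E\big[\beta_r(X_1)\psi(u\cdot X_1)X_1\big]=u\,\mathbb E\big[\beta_r(X_1)\beta_1(X_1)\|X_1\|^2/d\big],$$
which has norm $O(1/d)$. Lemma 6 now gives $\|X^\top B_r\psi(Xu)\|\le C(n/d+\sqrt n\log^{3/2}d)$, which suffices.

**Gaussian data.** Let $Y^\circ\sim\mathcal N(0,\gamma K+\Delta I)$ with $\gamma\to1$. By (17), the field $H(u)=\nu f(u)\cdot Y^\circ/\sigma$ has covariance $bd\,g(u\cdot u')+o(d)$. Since $b>b_c$, facts (G1), (G2) and (20) give a constant $c_0>0$ such that w.h.p.
$$\Phi(Y^\circ)\le d\,(b\epsilon/2-2c_0). \tag{18}$$

**Network data.** Let $m$ be the number of units with $a_i^2\le\frac32\log p$. W.h.p., $1\le p-m\le p^{1/4}$ and $n\lambda_m^2\le\frac{15}{16}b_c\sigma^2d$, while $\gamma_m\to1$. By Proposition 4 we may assume
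$$Y=Y'+U,\qquad Y'=Y^\circ+\lambda_p\varphi(r_pXu_p),\qquad U=\sum_{m<i<p}\lambda_i\varphi(r_iXu_i).$$
By (17),
$$\Phi(Y')=\log\int e^{H(u)+bd\,g(u\cdot u_p)}\,du+o(d).$$
Facts (G1)–(G3) then give $\Phi(Y')\ge db\epsilon/2-o(d)$ w.h.p.

The function $\Phi$ is convex, so $\Phi(Y)\ge\Phi(Y')+\nabla\Phi(Y')\cdot U$. The gradient lies in the range of $\Pi$ and has squared norm $O(d)$. Given $X$, $Y'$, the readouts and the norms, $\Pi U$ is centred with covariance at most $C\omega I$, by (7). The last term thus has variance $O(d\omega)=o(d^2)$, and w.h.p.
$$\Phi(Y)\ge d\,(b\epsilon/2-c_0). \tag{18'}$$

**Recovery.** Let $\mathcal A=\{u:\max_{i>m}|u\cdot u_i|\le\alpha\}$. Since $p-m\ll d$, w.h.p. $\sum_{i>m}(u\cdot u_i)^2\le2$ for all $u$. By (17), on $\mathcal A$ the units $i>m$ contribute at most
$$Cd\sum_{i>m}|u\cdot u_i|^3+Cd^{2/3}p^{1/4}\le C\alpha d+o(d)$$
to the exponent in $\Phi(Y)$. The logarithm of the integral over $\mathcal A$ is therefore at most $\Phi(Y^\circ)+C\alpha d+o(d)$. Choose $\alpha$ with $C\alpha<c_0/2$. By (18) and (18′), a sample $\hat u$ from the density $\exp(\nu f(u)\cdot Y/\sigma-\Phi(Y))$ lies outside $\mathcal A$ w.h.p. ∎

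## 6 Proof of Theorem 2

**Part (i).** Theorem 1 applies to both widths. By data processing, the distance between the two Gaussian process models is at most $\mathrm{TV}(\chi^2_p/p,\chi^2_{p'}/p')$. This converges to the stated constant by the local central limit theorem.

For the converse, given $\gamma$ and $X$, the statistic $Y^{\circ\top}(K+\Delta I)^{-1}Y^\circ$ has variance $O(n)$ and mean
$$n+(\gamma-1)\operatorname{tr}K(K+\Delta I)^{-1}.$$
The trace is at least $cn$ by the first bound in (6), which passes to principal submatrices when $n<d^{1+\delta}$. So $\gamma$ can be estimated with error $O(n^{-1/2})$. For $n\gg p$ this is $o(p^{-1/2})$, and the bound is attained.

**Part (iii).** Decrease $\eta$ so that $1+\eta<\kappa$, and use the samples and the statistic $\Phi$ of Section 5.2. Under $P_p$ we have (18′). Under $P_{p'}$ Theorem 1 applies, because the threshold for $p'$ is $(\kappa+o(1))n_*$. Hence (18) holds under $P_{p'}$, and $\Phi$ separates the two laws.

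**Part (ii).** Along a subsequence, either $p=O(d/\log d)$ and $n_c\asymp p^2$, or $p\ge cd\log^2d$ and $n_c\asymp\sqrt{pd^3}$, or (3) holds. The last case is (iii). The other two follow from the next lemmas, applied to both widths.

In their proofs we fix norms in $\mathcal I$ and typical readouts, for which $\sum_i\lambda_i^4=(3+o(1))/p$ and $\sum_i\lambda_i^6=O(p^{-2})$. All moments of $Y_1$ are bounded, by Khintchine's inequality.

**Lemma 9 (Narrow teachers).** *Suppose $p\ll d$ and $n\gg p^2$. From $2n$ samples, form*
$$\hat v=\frac1n\sum_{\mu\le n}Y_\mu X_\mu,\qquad T=\frac1n\sum_{\mu>n}Y_\mu\, h_3\big(\hat v\cdot X_\mu/\|\hat v\|\big).$$
*Then $pT\to3\rho_3$ in probability.*

*Proof.* Given the teacher, $\hat v$ has mean $v=\sum_i\lambda_i\rho(r_i)u_i$. Since $n\gg d$, we have $\|\hat v\|\to\rho$. Given the teacher and $\hat v$, the statistic $T$ has fluctuations of order $n^{-1/2}\ll1/p$ around
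$$\|\hat v\|^{-3}\sum_i\lambda_i\,\mathbb E[\varphi(r_iz)h_3(z)]\,(u_i\cdot\hat v)^3 .$$
Write $u_i\cdot\hat v=\lambda_i\rho(r_i)+\zeta_i$, where
$$\zeta_i=\sum_{j\ne i}\lambda_j\rho(r_j)\,u_i\cdot u_j+u_i\cdot(\hat v-v).$$
Both parts are sums of conditionally independent centred variables, so $\mathbb E\zeta_i^4\le C(d^{-2}+n^{-2})=o(p^{-2})$. Hence $\mathbb E\sum_i\lambda_i|\zeta_i|^3=o(1/p)$. By Hölder's inequality, all terms containing the $\zeta_i$ sum to $o(1/p)$ in probability. What remains is $(\rho_3+o(1))\sum_i\lambda_i^4$. ∎

For wide teachers, let $h(u)\in\mathbb R^D$ list an orthonormal basis of the spherical harmonics of degree three, so that $D\asymp d^3$. Let $\Psi$ be the symmetric four-linear form on $\mathbb R^D$ with
$$\Psi(t,t,t,t)=\mathbb E_u(t\cdot h(u))^4-\frac{3D}{D+2}\|t\|^4 .$$

**Lemma 10 (Wide teachers).** *Suppose $n\gg\sqrt{pd^3}$. Let $\xi_\mu=Y_\mu h(X_\mu/\|X_\mu\|)$, and let $T$ be the average of $\Psi(\xi_{\mu_1},\dots,\xi_{\mu_4})$ over distinct indices. Then $pT\to270\rho_3^4$ in probability.*

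*Proof.* The unit vectors $e_i=h(u_i)/\sqrt D$ are independent and symmetric, with covariance $I/D$. We use three properties.

(a) $\mathbb E\Psi(e_1,e_1,\cdot,\cdot)=0$, because the constant $3D/(D+2)$ makes $\Psi$ traceless.

(b) Hypercontractivity on the sphere gives $\mathbb E(t\cdot h(u))^4\le C\|t\|^4$, so $\Psi$ is bounded on unit vectors. Hence $\|\Psi(e_1,e_1,\cdot,\cdot)\|_F^2\le CD$. Also
$$\|\Psi\|_F^2\le2\,\mathbb E(h(u)\cdot h(u'))^4+CD^2\le CD^2.$$

(c) The function $e_1\cdot h(u)$ is a cubic polynomial in $\sqrt d\,u_1\cdot u$ whose coefficients converge to those of $h_3$. Therefore $\Psi(e_1,e_1,e_1,e_1)\to\mathbb Eh_3(z)^4-3=90$, and $\Psi(e_1,e_1,e_2,e_2)\to0$ in $L^2$.

By the Funk–Hecke formula and (c), the mean of $\xi_1$ given the teacher is $t=\sum_i\lambda_i(\rho_3+o(1))e_i$. Expand $\Psi(t,t,t,t)$, which is the conditional mean of $T$. The terms with four equal indices sum to $(270\rho_3^4+o(1))/p$.

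By symmetry and (a), the other terms are centred, and those with different index sets are orthogonal. In a second moment, averaging over an $e_i$ that occurs once leaves its slot free and produces a factor $1/D$. The index patterns $(3,1)$, $(2,2)$, $(2,1,1)$ and $(1,1,1,1)$ thus have respective second moments
$$O\big(1/(p^2D)\big),\qquad o(1/p^2),\qquad O\big(1/(pD)\big),\qquad O(1/D^2).$$
All four are $o(p^{-2})$, since $p\ll D$.

Let $\Psi_j$ be $\Psi$ with $4-j$ slots filled by $t$. The same expansion bounds $\mathbb E\|\Psi_j\|_F^2$, for $j=1,2,3,4$, by $C/p$, $CD/p$, $CD$ and $CD^2$. Each of these is at most $Cp^{-2}(pD)^{j/2}$.

By Cauchy–Schwarz and (b), the conditional second moment matrix of $\xi_1$ has norm at most $C\,\mathbb E[Y_1^4\mid a,W]^{1/2}$, which is bounded in probability. Hoeffding's variance formula therefore bounds $\operatorname{Var}(T\mid a,W)$, up to a factor bounded in probability, by
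$$\sum_{j=1}^4n^{-j}\,\mathbb E\|\Psi_j\|_F^2\le\frac C{p^2}\sum_{j=1}^4\Big(\frac{\sqrt{pD}}n\Big)^j=o(p^{-2}).\qquad∎$$

## Appendix A. Spherical spin glasses

Let $H,H'$ be centred Gaussian fields on a sphere, and let $f$ be bounded. The first two facts are Gaussian interpolation and Gaussian concentration.

**(G1)** $\big|\mathbb E\log\int e^{H+f}-\mathbb E\log\int e^{H'+f}\big|\le\sup|\operatorname{Cov}H-\operatorname{Cov}H'|$.

**(G2)** The variable $\log\int e^{H+f}$ is sub-Gaussian with variance proxy $\sup\operatorname{Var}H$.

Now let $H$ have covariance $d\,\xi(u\cdot u')$, where $\xi$ is a power series with non-negative coefficients, $\xi(0)=0$ and $\xi(1)<\infty$.

**(G3)** For every $u'$, $\ \mathbb E\log\int e^{H(u)+d\xi(u\cdot u')}du\ge d\,\xi(1)/2$.

Indeed, put $\Lambda=\int e^{H(u)-d\xi(1)/2}du$. By the Cameron–Martin formula and rotation invariance, the difference of the two sides equals $\mathbb E\Lambda\log\Lambda$. This is non-negative because $\mathbb E\Lambda=1$.

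The Crisanti–Sommers formula, proved in [19] for even mixtures and in [20] in general, states that $d^{-1}\mathbb E\log\int e^H$ converges to
$$\mathcal F(\xi)=\inf_F\frac12\Big[\int_0^1\xi'(q)F(q)\,dq+\int_0^{\hat q}\frac{dq}{\int_q^1F}+\log(1-\hat q)\Big].$$
The infimum runs over distribution functions $F$ on $[0,1]$ with $F(\hat q)=1$ for some $\hat q<1$. A linear term in $\xi$ plays the role of an external field. We need the cited results only for polynomial $\xi$, since the general case follows by truncation and (G1).

Taking $F=\mathbf 1_{[w,1]}$ gives
$$\mathcal F(\xi)\le\frac12\Big[\xi(1)-\xi(w)+\frac w{1-w}+\log(1-w)\Big]. \tag{19}$$
Taking $F=k$ on $[0,q)$ and $F=1$ on $[q,1]$ gives the upper bound
$$\frac12\Big[\xi(1)-(1-k)\xi(q)+\frac1k\log\Big(1+\frac{kq}{1-q}\Big)+\log(1-q)\Big].$$
At $k=1$ this equals $\xi(1)/2$, and its derivative in $k$ is $\frac12[\xi(q)+q+\log(1-q)]$. For $\xi=bg$ with $b>b_c$, the derivative is positive for some $q$. Thus
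$$\mathcal F(bg)<b\epsilon/2\qquad\text{for }b>b_c. \tag{20}$$

## Appendix B. Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* The claim on singular values is standard, as $n\gg d$. Let $\chi$ be odd, with $\mathbb Ez\chi(z)=0$ and $|\chi'(z)|\le C(1+|z|)$. Expanding $u\mapsto\chi(u\cdot X_\mu)$ in spherical harmonics gives
$$K[\chi]=B_\chi XX^\top B_\chi/d+\sum_{k\ge3\text{ odd}}D_kG_kD_k .$$
Here $B_\chi$ and $\beta_\chi$ are defined as $B_r$ and $\beta_r$ were, and $D_k$ is the diagonal matrix of degree-$k$ coefficients. The matrix $G_k$ is the Gegenbauer polynomial of degree $k$, normalized to equal one at $1$, applied to the cosines of the angles between inputs.

By [21, Proposition 3], $\mathbb E\|G_k-I\|\to0$ for fixed $k$ whenever $n\le d^ke^{-A_d\sqrt{\log d}}$ with $A_d\to\infty$. This covers $k=3,5$. If $N_k\ge\binom{d+k-2}k$ is the dimension of the harmonics of degree $k$, then
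$$\sum_{k\ge7}\mathbb E\|G_k-I\|_F^2\le n^2\sum_{k\ge7}N_k^{-1}\le Cn^2/d^7\to0.$$
So $\sup_{k\ge3\text{ odd}}\|G_k-I\|=o(1)$ w.h.p. Uniformly in $\chi$, the sum over $k\ge3$ is then within $o(1)$ of the diagonal matrix with entries
$$\mathbb E_u\chi(u\cdot X_\mu)^2-\beta_\chi(X_\mu)^2\|X_\mu\|^2/d.$$

For the linear part, view $\mathbb E_u[(u\cdot x)\chi(u\cdot x)]$ as a function of $\varrho=\|x\|/\sqrt d$. Its derivative is $O(1+\varrho^2)$, and its mean over Gaussian $x$ is zero. Its value at $\varrho=1$ is therefore $O(d^{-1/2})$, and $|\beta_\chi(x)|\le C(|\varrho-1|+d^{-1/2})$ for $\varrho\in\mathcal I$.

The independent matrices
$$\big((\varrho_\mu-1)^2+1/d\big)\mathbf 1\{\varrho_\mu\in\mathcal I\}\,X_\mu X_\mu^\top$$
have norm $O(\log^2d)$ and mean at most $(C/d)I$. Since $n/d\ge d^\delta$, the matrix Chernoff inequality [22] bounds their sum by $Cn/d$ w.h.p. Hence $\|B_\chi X\|^2/d\le Cn/d^2$ and $K[\chi]\preceq C\omega I$, for all such $\chi$.

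Taking $\chi=\psi_r$ proves (7). It also proves the first bound in (6), because $\varphi(r\,\cdot)$ and $\psi_r$ have the same components of degree at least three. The second bound follows from
$$\rho(r)^2XX^\top/d\preceq2K_r+2K[\psi_r]\preceq C\omega K_r .$$
For the third, the function $(\varphi(r\,\cdot)-\varphi(r'\,\cdot))/(r-r')$ is a bounded multiple of the identity plus a function $\chi$ as above. Its kernel is thus at most $C\omega K_{r'}$. Therefore $K_r\preceq(2+C\omega(r-r')^2)K_{r'}\preceq3K_{r'}$. ∎

*Proof of Lemma 6.* The summands are independent and uniformly sub-exponential. Apply Bernstein's inequality on a $d^{-2}$-net of pairs $(u,u')$, which has $e^{O(d\log d)}$ points. On the event $\|X\|^2\le Cn$, both the average and its mean are $C$-Lipschitz in $(u,u')$, so the bound extends from the net to all pairs. ∎
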